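# ADAPTIVE MULTIPLE DECISIONS WITH AN ARBITRARY NUISANCE PARAMETER

Claude

*Autonomous unpublished manuscript*

A multiple decision rule is adaptive if, for every value of an unknown nuisance parameter, it attains the error exponent of the best rule that knows this value. For a finite nuisance set, Rukhin characterized the existence of such a rule by a pairwise condition. We solve the existence problem for an arbitrary nuisance set in a dominated model. The pairwise condition remains necessary and sufficient for all models on a countable sample space, for continuous parametric models, and for all models whose densities are unimodal or have finite Fisher information. In these cases we also find the best attainable fraction of the optimal exponent. In general the pairwise condition is equivalent only to approximate adaptation, and we give the stronger condition that characterizes exact adaptation.

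## 1 The Adaptation Problem and the Pairwise Condition

Let $x=(x_1,\dots,x_n)$ be a random sample from a space $\mathcal X$ with a countably generated $\sigma$-field. All distributions have densities with respect to a $\sigma$-finite measure $\mu$, which we may and do take to be a probability measure. The space $L^1(\mu)$ is separable. Denote by $\mathcal D$ the set of probability densities, and by $P_f$ the law of a sample from $f\in\mathcal D$.

For non-negative $a,b\in L^1(\mu)$ put

$$H_s(a,b)=\log\int a^sb^{1-s}\,d\mu,\qquad \rho(a,b)=\inf_{0<s<1}H_s(a,b).$$

The role of $\rho$ comes from the following form of the theorem of Chernoff (1952).

**Theorem 1** *For non-negative $a,b\in L^1(\mu)$,*

$$\lim_{n\to\infty}\frac1n\log\int a^{\otimes n}\wedge b^{\otimes n}\,d\mu^n=\rho(a,b).$$

As we do not assume a common support, we recall the argument. Suppose $c=\int\sqrt{ab}\,d\mu>0$, since otherwise both sides are $-\infty$. Let $Y_j$ be independent copies of $\log(a/b)$ under the density $\sqrt{ab}/c$, with cumulant generating function $\Lambda$. The integral equals $c^nE\exp(-|\sum Y_j|/2)$. By Cramér's theorem and Varadhan's lemma (Dembo and Zeitouni, 1998), its exponent is
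$$\log c+\sup_y[-|y|/2-\Lambda^*(y)]=\log c+\min_{|\lambda|\le1/2}\Lambda(\lambda)=\rho(a,b).$$

Suppose now that the sample has one of the densities $f_i^\alpha$. Here $i\in\{1,\dots,g\}$, $g\ge 2$, is to be found, and $\alpha\in\mathcal A$ is a nuisance parameter. Write $P_i^\alpha$ for the law of the sample. When $\alpha$ is known, the minimax error probability has the exponent

$$\rho_\alpha=\max_{i\ne k}\rho(f_i^\alpha,f_k^\alpha),$$

which we assume to be finite. A rule $\delta=(\delta_n)$, not depending on $\alpha$, is *adaptive* if

$$\lim_{n\to\infty}\frac1n\log\max_iP_i^\alpha(\delta_n\ne i)=\rho_\alpha\qquad\text{for all }\alpha\in\mathcal A. \tag{1}$$

Rukhin (2000) writes a lower limit here, but his procedure achieves the limit. We require the limit because a lower limit can be achieved by cycling through the optimal rules for the different $\alpha$. Randomization can be ignored, since passing to the most probable decision at most doubles each error probability.

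The main theorem of Rukhin (2000), which goes back to Rukhin (1982, 1984), concerns a finite set $\mathcal A$. It states that an adaptive rule exists if and only if

$$\rho\big(e^{-\rho_\alpha}f_i^\alpha,\;e^{-\rho_\beta}f_k^\beta\big)\le0\qquad\text{for all }\alpha,\beta\text{ and }i\ne k. \tag{2}$$

This is his condition (4), in the form given by his Corollary 1. The proof uses a weighted maximum likelihood rule and a union bound over $\mathcal A$. Neither is available for a large nuisance set, where the maximized likelihood may even be infinite.

Several extensions and related results are known.

- Liese and Miescke (1999) treat general sequences of experiments, still with a finite parameter set.
- Feder and Merhav (2002) ask for the largest fraction of $\rho_\alpha$ that one rule can attain for all $\alpha$, and evaluate it for finite alphabets by the method of types. Levitan and Merhav (2002) study a Neyman–Pearson version with parameter-dependent exponents, continuing the work of Hoeffding (1965) and Tusnády (1977).
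- Mosonyi, Szilágyi and Weiner (2022) show that two countable hypotheses can be tested, pointwise, at the exponents of their worst pair. They also show that this fails for worst-case errors.
- Li, Liu and Ying (2018) treat smooth compact parametric families.
- Ramdas (2026) and Degenne and Serré (2026) find the optimal rates, pointwise in the alternative, when a fixed level is imposed uniformly over a composite null.
- For consistency without rates there are the criteria of Le Cam and Schwartz (1960), Dembo and Peres (1994) and Ermakov (2015).

To our knowledge, no earlier result decides whether (1) is possible for a general uncountable $\mathcal A$ on an infinite sample space. We obtain the following answers, with no topological or measurability assumption on $\mathcal A$.

1. Condition (2) is necessary and sufficient for a wide class of parametric and nonparametric models (Theorem 2 and Corollary 2). For these models the best attainable fraction of $\rho_\alpha$ has an explicit formula (Corollary 1).
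2. For every model, adaptation is characterized by a version of (2) in which one of the two densities is replaced by mixtures (Theorem 3). Under a mild integrability assumption this criterion involves single observations only (Theorem 6).
3. For every model, (2) is equivalent to adaptation up to an arbitrarily small loss (Theorem 4). The loss cannot be removed, even for bounded positive densities (Theorem 5).

It is no harder to prescribe arbitrary exponents. Let $\Theta$ be any set, and let each $\theta\in\Theta$ carry a density $f_\theta$, a label $i(\theta)\in\{1,\dots,g\}$ and a number $r_\theta\in[0,\infty)$. Write $P_\theta=P_{f_\theta}$. The profile $r$ is *attainable* if some rule satisfies

$$\limsup_{n\to\infty}\frac1n\log P_\theta\big(\delta_n\ne i(\theta)\big)\le-r_\theta\qquad\text{for all }\theta. \tag{3}$$

The corresponding pairwise condition is

$$\rho\big(e^{r_\theta}f_\theta,\;e^{r_{\theta'}}f_{\theta'}\big)\le0\qquad\text{whenever }i(\theta)\ne i(\theta'). \tag{4}$$

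For $\theta=(\alpha,i)$ and $r_\theta=-\rho_\alpha$, (3) is equivalent to (1), and (4) is (2).

## 2 Adaptation Criteria: Proofs and Corollaries

Call a set $S\subset\mathcal D$ *tame* if, for every $\gamma>0$, it is a finite union of sets $N$ with the following property. There is a measurable set $B$, depending on $N$, such that

$$\mu(B^c)\le\gamma\qquad\text{and}\qquad\int_B|f-f'|\,d\mu\le\gamma\quad\text{for all }f,f'\in N.$$

A model is *$\sigma$-tame* if its densities lie in a countable union of tame sets. Every countable model is $\sigma$-tame. Section 5.1 verifies the property for the classes named in the abstract.

**Theorem 2** *In a $\sigma$-tame model, a profile $r$ is attainable if and only if (4) holds. In particular, for any nuisance set $\mathcal A$, a $\sigma$-tame model admits an adaptive rule if and only if (2) holds.*

To state the criterion for an unrestricted model, define a *cell* to be a triple $(S,t,i)$ consisting of a non-empty set $S\subset\mathcal D$, a real number $t$ and a label $i$. A countable system of cells $(S_j,t_j,i_j)$ *exhausts* $r$ if for all $\theta$ and $\varepsilon>0$ there is $j$ with

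$$i_j=i(\theta),\qquad f_\theta\in S_j,\qquad t_j>r_\theta-\varepsilon .$$

Let $C_n(S)$ be the convex hull of $\{f^{\otimes n}:f\in S\}$, and put

$$\bar\rho(e^tS,b)=\limsup_{n\to\infty}\frac1n\log\sup_{p\in C_n(S)}\int (e^{nt}p)\wedge b^{\otimes n}\,d\mu^n .$$

For $S=\{f\}$ this equals $\rho(e^tf,b)$, by Theorem 1.

**Theorem 3** *In an arbitrary model, $r$ is attainable if and only if it is exhausted by a countable system of cells such that*

$$\bar\rho\big(e^{t_j}S_j,\;e^{r_\theta}f_\theta\big)\le0\qquad\text{whenever }i(\theta)\ne i_j. \tag{5}$$

In (5) each cell is compared with one density at a time, and no uniformity in $\theta$ is required. This is what allows Theorem 2 to hold without compactness.

The proofs rest on five lemmas. Write $(S,t)\perp(S',t')$ if there are measurable sets $E_n\subset\mathcal X^n$ with

$$\limsup\frac1n\log\sup_{f\in S}P_f(E_n^c)\le-t,\qquad\limsup\frac1n\log\sup_{h\in S'}P_h(E_n)\le-t'.$$

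We write $f$ for the singleton $\{f\}$. The relation is symmetric, and it is preserved when the sets or the numbers are decreased. It has two further properties.

(U) If $(S_l,t)\perp(S',t')$ for finitely many $l$, then $(\bigcup_lS_l,t)\perp(S',t')$. To see this, take the union of the corresponding sets $E_n$.

(L) If $(S,t-\varepsilon)\perp(S',t'-\varepsilon)$ for every $\varepsilon>0$, then $(S,t)\perp(S',t')$. Indeed, take the sets corresponding to $\varepsilon=1/l$. Choose an increasing sequence $n_l$ such that their two errors are at most $e^{-n(t-2/l)}$ and $e^{-n(t'-2/l)}$ for $n\ge n_l$. Use these sets for $n_l\le n<n_{l+1}$.

The first lemma is a weighted form of the minimax argument of Kraft (1955).

**Lemma 1** *One has $(S,t)\perp(h,u)$ if and only if $\bar\rho(e^tS,e^uh)\le0$. In particular, $(f,t)\perp(h,u)$ if and only if $\rho(e^tf,e^uh)\le0$.*

PROOF. For a measurable $\psi:\mathcal X^n\to[0,1]$ and $p\in C_n(S)$ let

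$$R_n(\psi,p)=e^{nt}\int(1-\psi)p\,d\mu^n+e^{nu}\int\psi\,h^{\otimes n}\,d\mu^n .$$

This function is affine in each argument. It is weak\* continuous in $\psi$, and the tests form a weak\* compact convex subset of $L^\infty(\mu^n)$. By the minimax theorem (Fan, 1953),

$$\min_\psi\sup_pR_n(\psi,p)=\sup_p\min_\psi R_n(\psi,p)=\sup_p\int(e^{nt}p)\wedge(e^{nu}h^{\otimes n})\,d\mu^n .$$

Replacing $\psi$ by the indicator of $\{\psi\ge1/2\}$ at most doubles $R_n$. Finally, $(S,t)\perp(h,u)$ says exactly that $\limsup n^{-1}\log\sup_pR_n(1_{E_n},p)\le0$ for some sets $E_n$. □

Next we show that any test can be made insensitive to a perturbation of one hypothesis by deleting a small fraction of the sample. The idea is akin to the blowing-up method of information theory. For $0<\kappa<1/2$ put

$$T(t)=(1-2\kappa)t-\eta(2\kappa),\qquad L(\gamma)=\kappa\log(1/\gamma)-\log2,$$

where $\eta(q)=-q\log q-(1-q)\log(1-q)$ and $L(0)=\infty$.

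**Lemma 2** *Assume that $(f_0,t)\perp(S',t')$. Let $\gamma,\gamma'\in[0,1]$, and let $B$ satisfy $\int_{B^c}h\,d\mu\le\gamma'$ for all $h\in S'$. Put*

$$N=\Big\{f\in\mathcal D:\int_B(f-f_0)^+\,d\mu\le\gamma\Big\}.$$

*Then $\big(N,\,T(t)\wedge L(\gamma)\big)\perp\big(S',\,T(t')\wedge L(\gamma')\big)$.*

PROOF. Let $E_m$ be the sets provided by the assumption. For large $n$ put $d=\lceil\kappa n\rceil$ and $m=n-2d$. Define $E_n^*$ as the event that at least $d$ observations lie outside $B$, or that some subsample of size $m$, taken in its natural order, belongs to $E_m$. For $h\in S'$, the union bound gives

$$P_h(E_n^*)\le2^n(\gamma')^d+\binom nmP_h(E_m).$$

Now let $f\in N$. Given the sample, declare the observations *regular* independently, with probabilities $1\wedge(f_0/f)(x_j)$. A regular observation has the subdensity $f\wedge f_0\le f_0$. The probability that an observation lies in $B$ and is not regular is $\int_B(f-f_0)^+d\mu\le\gamma$.

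Suppose that $x\notin E_n^*$ and that fewer than $d$ observations in $B$ are not regular. Then at least $m$ observations are regular, and any $m$ of them form a point of $E_m^c$. Hence

$$P_f\big((E_n^*)^c\big)\le2^n\gamma^d+\binom nmP_{f_0}(E_m^c).$$

The lemma follows, because $m/n\to1-2\kappa$ and $n^{-1}\log\binom nm\to\eta(2\kappa)$. □

Given $t,t'$ and $\varepsilon>0$, one can choose first $\kappa$ and then $\gamma>0$ so that, for all $\gamma'\le\gamma$, the conclusion of Lemma 2 implies

$$(N,t-\varepsilon)\perp(S',t'-\varepsilon). \tag{6}$$

This choice does not depend on $f_0$, $S'$ or $B$. With $B=\mathcal X$ and $\gamma'=0$, the set $N$ is an $L^1$-neighbourhood of $f_0$.

The third lemma combines pairwise tests in a tournament, a device due to Le Cam (1973) and Birgé (1983).

**Lemma 3** *Suppose that a countable system of cells satisfies $(S_j,t_j)\perp(S_k,t_k)$ whenever $i_j\ne i_k$. Then there is a rule such that, for all $j$,*

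$$\limsup\frac1n\log\sup_{f\in S_j}P_f(\delta_n\ne i_j)\le-t_j .$$

PROOF. Repeating cells if necessary, index them by all positive integers. For $j<k$ with $i_j\ne i_k$, let $E_n^{jk}$ be the sets in the definition of $\perp$, and let $E_n^{kj}$ be their complements. Choose a strictly increasing sequence $n_M\ge M$ such that

$$\sup_{f\in S_j}P_f\big((E_n^{jk})^c\big)\le e^{-n(t_j-1/M)}\qquad\text{for }n\ge n_M,\ \ j,k\le M,\ \ i_j\ne i_k .$$

For $n_M\le n<n_{M+1}$, call $j\le M$ a *winner* if $x\in E_n^{jk}$ for every $k\le M$ with $i_k\ne i_j$. Any two winners have the same label. Let $\delta_n$ be this label, or $1$ if there is no winner.

For $j\le M$ and $f\in S_j$, the error probability is at most $Me^{-n(t_j-1/M)}$. Since $M\le n$ and $M\to\infty$, the assertion follows. □

**Lemma 4** *A profile $r$ is attainable if and only if it is exhausted by a countable system of cells such that $(S_j,t_j)\perp(f_\theta,r_\theta)$ whenever $i(\theta)\ne i_j$.*

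PROOF. Let $\delta$ attain $r$. For a label $i$, a rational $t$ and an integer $m\geq 1$, put

$$S(i,t,m)=\{f\in\mathcal D:P_f(\delta_n\ne i)\le e^{-nt}\text{ for all }n\ge m\}. \tag{7}$$

The non-empty sets among these, with numbers $t$ and labels $i$, exhaust $r$. The events $\{\delta_n=i\}$ give the required relation.

Conversely, let such a system be given. Replace its $j$th cell by the non-empty cells

$$\big(\{f_\theta\in S_j:i(\theta)=i_j,\ r_\theta>t\},\ t,\ i_j\big),\qquad t\text{ rational},\ t<t_j,$$

and renumber. The new system still exhausts $r$. Moreover, if $i_j\ne i_k$ and $f\in S_k$, then now

$$(S_j,t_j+\varepsilon)\perp(f,t_k+\varepsilon)\qquad\text{for some }\varepsilon>0 .$$

By (6), $f$ has an open $L^1$-neighbourhood $N$ in $\mathcal D$ with $(S_j,t_j)\perp(N,t_k)$. Intersecting finitely many such neighbourhoods, we obtain one that works for all $j<k$ with $i_j\ne i_k$. By separability, countably many of these, say $N_{k1},N_{k2},\dots$, cover $S_k$.

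The non-empty cells $(S_k\cap N_{kl},t_k,i_k)$ exhaust $r$. Two of them with different labels come from indices $j<k$. The first is then contained in $S_j$ and the second in some $N_{kl}$, so they are in the relation $\perp$. The rule of Lemma 3 therefore satisfies (3). □

**Lemma 5** *If $S$ is tame and $\rho(e^tf,e^uh)\le0$ for every $f\in S$, then $(S,t)\perp(h,u)$.*

PROOF. Fix $\varepsilon>0$, and take $\gamma$ as in (6) for the numbers $t,u$. Choose $\gamma_0\in(0,\gamma]$ so that $\mu(C)\le\gamma_0$ implies $\int_Ch\,d\mu\le\gamma$. Split $S$ into finitely many non-empty sets $N$, as in the definition of tameness with $\gamma_0$, and pick $f_0$ in each.

Lemma 1 gives $(f_0,t)\perp(h,u)$. Then (6), applied with the set $B$ attached to $N$, gives $(N,t-\varepsilon)\perp(h,u-\varepsilon)$. It remains to apply (U) and then (L). □

PROOF OF THEOREM 3. Combine Lemmas 4 and 1. □

PROOF OF THEOREM 2. If $\delta$ attains $r$ and $i(\theta)\ne i(\theta')$, the events $\{\delta_n=i(\theta)\}$ show that $(f_\theta,r_\theta)\perp(f_{\theta'},r_{\theta'})$. By Lemma 1, (4) is therefore necessary in every model.

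Assume (4), and let the tame sets $U_1,U_2,\dots$ cover the model. The non-empty cells

$$\big(\{f_\theta\in U_l:i(\theta)=i,\ r_\theta>t\},\ t,\ i\big),\qquad l\ge1,\ \ 1\le i\le g,\ \ t\text{ rational},$$

are tame and exhaust $r$. By (4), every member $f$ of such a cell satisfies $\rho(e^tf,e^{r_{\theta'}}f_{\theta'})\le0$ whenever $i(\theta')\ne i$. Lemma 5 thus verifies the condition of Lemma 4. □

When adaptation is impossible, Theorem 2 measures the loss. The next result answers the question of Feder and Merhav (2002), in its pointwise form, for all $\sigma$-tame models.

**Corollary 1** *Let the model be $\sigma$-tame, with $\rho_\alpha<0$ for all $\alpha$, and let $\xi\ge0$. There is a rule with*

$$\limsup\frac1n\log\max_iP_i^\alpha(\delta_n\ne i)\le\xi\rho_\alpha\qquad\text{for all }\alpha$$

*if and only if*

$$\xi\le\xi^*=\inf_{\alpha,\beta}\ \min_{i\ne k}\ \sup_{0<s<1}\frac{H_s(f_i^\alpha,f_k^\beta)}{s\rho_\alpha+(1-s)\rho_\beta}. \tag{8}$$

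PROOF. For $r_{(\alpha,i)}=-\xi\rho_\alpha$, condition (4) reads
$$\inf_s\big[H_s(f_i^\alpha,f_k^\beta)-\xi\big(s\rho_\alpha+(1-s)\rho_\beta\big)\big]\le0 .$$
For fixed $\alpha,\beta$ the denominator in (8) is negative, bounded, and bounded away from zero. The two conditions are therefore equivalent. □

**Corollary 2** *The conclusions of Theorem 2 and Corollary 1 also hold if tameness is replaced by the assumption that $\int f_\theta^q\,d\mu<\infty$ for all real $q$ and all $\theta$.*

PROOF. Assume (4). The space $V=\bigcap_{q\ge1}L^q(\mu)$ is separable and metrizable. Hence there is a countable $\Theta_0\subset\Theta$ such that, for each label, the triples $(f_\theta,1/f_\theta,r_\theta)\in V^2\times\mathbb R$ with $\theta\in\Theta_0$ are dense among all triples with that label. By Theorem 2, some rule satisfies (3) on $\Theta_0$.

For an integer $\lambda\ge2$ and any event $E$, Hölder's inequality gives

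$$P_\theta(E)\le\Big(\int f_\theta^\lambda f_{\theta_0}^{1-\lambda}\,d\mu\Big)^{n/\lambda}P_{\theta_0}(E)^{1-1/\lambda}.$$

Let $\theta_0\in\Theta_0$ approach $\theta$ in the above sense, with the same label. The integral tends to $1$, so the upper limit in (3) is at most $-(1-1/\lambda)r_\theta$. Now let $\lambda\to\infty$. □

## 3 Approximate Adaptation and a Counterexample

The next theorem gives the operational meaning of the pairwise condition in an unrestricted model.

**Theorem 4** *In an arbitrary model, (4) holds if and only if for every $\varepsilon\in(0,1)$ there is a rule with*

$$\limsup\frac1n\log P_\theta\big(\delta_n\ne i(\theta)\big)\le-(1-\varepsilon)r_\theta+\varepsilon\qquad\text{for all }\theta. \tag{9}$$

PROOF. If such rules exist, then (L) gives $(f_\theta,r_\theta)\perp(f_{\theta'},r_{\theta'})$ for different labels. By Lemma 1 this is (4).

Conversely, assume (4). Choose $\kappa$ so small that $T(T(t-\varepsilon/2))\ge(1-\varepsilon)t-\varepsilon$ for all $t\ge0$. For each $t\in\{0,\varepsilon/2,\varepsilon,\dots\}$ choose $\gamma_t>0$ with $L(\gamma_t)\ge t$.

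For each label $i$, cover the set $\{f_\theta:i(\theta)=i,\ r_\theta\ge t\}$ by countably many $L^1$-balls in $\mathcal D$ of radius $\gamma_t$, centred in this set. Make each ball a cell with number $T(T(t))$ and label $i$.

Take two such balls $N,N'$ with different labels, centres $f,f'$ and levels $t,t'$. By Lemma 1, $(f,t)\perp(f',t')$. Two applications of Lemma 2 with $B=\mathcal X$ and $\gamma'=0$ give in turn

$$(N,T(t))\perp(f',T(t')),\qquad\big(N,T(T(t))\big)\perp\big(N',T(T(t'))\big).$$

Thus Lemma 3 applies. Every $f_\theta$ lies in a ball with label $i(\theta)$ and level $t\ge r_\theta-\varepsilon/2$, which proves (9). □

The additive term in (9) cannot be omitted. In particular, Rukhin's theorem does not extend verbatim to all nuisance sets.

**Theorem 5** *There is a model with $g=2$, densities with values in $(0,3]$, and $\rho_\alpha<0$ for all $\alpha$, which satisfies (2) and has the following property. For every rule that is consistent at all $(\alpha,i)$, there is $\alpha$ with*

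$$\limsup\frac1n\log P_1^\alpha(\delta_n\ne1)=0 .$$

*Hence no rule attains a positive fraction of $\rho_\alpha$ for all $\alpha$.*

We need a standard continuity property (cf. Le Cam and Schwartz, 1960).

**Lemma 6** *If densities $f_j$ converge to $f$ weakly in $L^1(\mu)$, then $P_{f_j}(E)\to P_f(E)$ for every $n$ and every measurable $E\subset\mathcal X^n$.*

PROOF. A weakly convergent sequence is uniformly integrable. Since $\|f_j^{\otimes n}-(f_j\wedge M)^{\otimes n}\|_1\le n\|f_j-f_j\wedge M\|_1$, the products are uniformly integrable as well. The assertion holds for finite unions of rectangles, and these approximate any $E$ in $\mu^n$-measure. □

The construction combines a category argument with Rademacher densities. Similar oscillating densities were used by Mosonyi, Szilágyi and Weiner (2022) for worst-case errors.

PROOF OF THEOREM 5. Let $\mathcal X=\mathbb N\times[0,1]\times\{-1,1\}$, with points $(l,y,z)$. Under $\mu$ the coordinates are independent, $l\ge1$ has probability $2^{-l}$, and $y,z$ are uniform. Let $R_1,R_2,\dots$ be the Rademacher functions of $y$, and put

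$$q_l=2^{-l-1},\qquad s_l=q_l/4,\qquad\tau_l=4^{-1/s_l}.$$

Let $\mathcal A$ consist of all finite and infinite sequences of positive integers, and let $|\alpha|$ denote length. Define

$$p_\alpha(l,y)=\begin{cases}1+(1-\tau_l)R_{\alpha_l}(y),&l\le|\alpha|,\\ 1,&l>|\alpha|.\end{cases}$$

The model is

$$\begin{aligned}
f_1^\alpha&=p_\alpha,& f_2^\alpha&=p_\alpha\,(1+z/2)&&\text{if }|\alpha|=\infty,\\
f_1^\alpha&=p_\alpha\,(1+2^{-|\alpha|-2}z),& f_2^\alpha&=p_\alpha&&\text{if }|\alpha|<\infty.
\end{aligned}$$

For $0<c<1$ one has $0<-\rho(1+cz,1)\le c^2$. Indeed, by Jensen's inequality $-\rho$ is at most the Kullback–Leibler number, which is at most the $\chi^2$-distance. Thus $r_\alpha=-\rho_\alpha$ has a common value in $(0,1/4]$ for all infinite $\alpha$, while $0<r_\alpha\le4^{-|\alpha|-2}$ for finite $\alpha$.

We verify (2). It is automatic for $\alpha=\beta$. If both sequences are infinite, it follows from

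$$H_s(f_1^\alpha,f_2^\beta)=H_s(p_\alpha,p_\beta)+H_s(1,1+z/2)\le H_s(1,1+z/2).$$

In the remaining case we may assume that $\beta$ is finite, $\alpha\ne\beta$ and $|\alpha|\ge|\beta|$. Put $l=|\beta|+1$ if $|\alpha|>|\beta|$. Otherwise choose $l\le|\beta|$ with $\alpha_l\ne\beta_l$.

Let $C$ be the event that the first coordinate equals $l$ and $R_{\alpha_l}(y)=-1$. Its probability is $q_l\tau_l$ under $f_i^\alpha$ and $q_l$ under $f_k^\beta$. Hölder's inequality on $C$ and on $C^c$ gives, for $s=s_l$,

$$\int(f_i^\alpha)^s(f_k^\beta)^{1-s}d\mu\le q_l\tau_l^s+(1-q_l)^{1-s}\le\frac{q_l}4+1-(1-s)q_l\le1-\frac{q_l}2 .$$

Also $sr_\alpha\le q_l/4$ and $r_\beta\le2^{-|\beta|-4}\le q_l/4$. Hence $H_s+sr_\alpha+(1-s)r_\beta\le0$, and (2) holds.

Now let $\delta$ be consistent, and put

$$Z_m=\{\alpha\in\mathbb N^{\mathbb N}:P_1^\alpha(\delta_n\ne1)\le e^{-n/m}\text{ for all }n\ge m\}.$$

The map $\alpha\mapsto p_\alpha$ is continuous from $\mathbb N^{\mathbb N}$ to $L^1(\mu)$, so $Z_m$ is closed.

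Suppose that $Z_m$ has an interior point. Then it contains all infinite extensions of some finite sequence $\beta$, and in particular $\alpha^{(j)}=(\beta,j,j,\dots)$ for every $j$. Since $R_j\to0$ weakly,
$$f_1^{\alpha^{(j)}}\to p_\beta=f_2^\beta\quad\text{weakly in }L^1(\mu).$$
By Lemma 6, $P_2^\beta(\delta_n\ne1)\le e^{-n/m}$ for all $n\ge m$. This contradicts consistency at $(\beta,2)$.

Thus every $Z_m$ is nowhere dense. By Baire's theorem some $\alpha\in\mathbb N^{\mathbb N}$ lies in none of them, and this $\alpha$ has the stated property. □

## 4 Adaptation for Uniformly Integrable Families

In the counterexample the obstruction is a weak limit of the model densities. We show that under a mild integrability assumption this is the only obstruction. The result is an analogue, for error exponents, of the consistency criterion of Dembo and Peres (1994).

A subset of $L^1(\mu)$ is *weakly $\sigma$-compact* if it is a countable union of weakly compact sets. The assumption of the next theorem holds, for instance, if $\int f_\theta\log f_\theta\,d\mu<\infty$ for every $\theta$.

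**Theorem 6** *Assume that the densities $f_\theta$ lie in a countable union of uniformly integrable sets. Then $r$ is attainable if and only if there are weakly $\sigma$-compact sets $\mathcal K_1,\dots,\mathcal K_g$ of non-negative functions such that*

*(i) $e^tf_\theta\in\mathcal K_{i(\theta)}$ for all $\theta$ and all $t<r_\theta$;*

*(ii) $\rho(a,b)\le0$ for all $a\in\mathcal K_i$, $b\in\mathcal K_k$, $i\ne k$.*

PROOF. Let $\delta$ attain $r$. By the Dunford–Pettis theorem the model is covered by weakly compact sets $U_l\subset\mathcal D$. By Lemma 6 the sets (7) are weakly sequentially closed. The Eberlein–Šmulian theorem then shows that each $S(i,t,m)\cap U_l$ is weakly compact. Define

$$\mathcal K_i=\bigcup_{t,m,l}\{ce^tf:0\le c\le1,\ f\in S(i,t,m)\cap U_l\},$$

with $t$ rational. This set is weakly $\sigma$-compact, and (i) holds. If $f\in S(i,t,m)$, $h\in S(k,u,m')$ and $i\ne k$, the events $\{\delta_n=i\}$ show that $(f,t)\perp(h,u)$. Lemma 1 gives (ii).

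Conversely, write $\mathcal K_i=\bigcup_lK_{il}$ with $K_{il}$ weakly compact. For rational $t$, the sets $S=\{f\in\mathcal D:e^tf\in K_{il}\}$ are weakly compact. By (i), the non-empty cells $(S,t,i)$ exhaust $r$. Fix one of them, a parameter $\theta$ with $i(\theta)\ne i$, and $u<r_\theta$, and write $h=f_\theta$. By (L) and Lemma 4 it suffices to prove that $(S,t)\perp(h,u)$.

Let $f_0\in S$ and $\varepsilon>0$. By (i) and (ii), $H_s(e^tf_0,e^uh)<\varepsilon$ for some $s\in(0,1)$. For such $s$, the integral $\int f_0^sh^{1-s}d\mu$ is the infimum, over finite measurable partitions $\Pi$, of

$$\sum_{C\in\Pi}\Big(\int_Cf_0\,d\mu\Big)^s\Big(\int_Ch\,d\mu\Big)^{1-s}$$

(van Erven and Harremoës, 2014, Theorem 2). Hence the same strict inequality holds for the distributions induced on some finite partition $\Pi$.

Apply Lemma 1 and then (6) on the finite sample space $\Pi$. This gives $\gamma>0$ such that

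$$N=\Big\{f\in\mathcal D:\sum_{C\in\Pi}\Big|\int_C(f-f_0)\,d\mu\Big|<\gamma\Big\}$$

satisfies $(N,t-2\varepsilon)\perp(h,u-2\varepsilon)$. The set $N$ is a weak neighbourhood of $f_0$ in $\mathcal D$, so finitely many such sets cover $S$. Properties (U) and (L) complete the proof. □

## 5 Examples

### 5.1 Tame Models

Each of the following models is $\sigma$-tame, so Theorem 2 and Corollary 1 apply to it. In (c) and (d), $\mu$ is the standard normal law. Note that $\int_B|f-f'|\,d\mu$ equals the $L^1(B)$-distance between the corresponding Lebesgue densities.

(a) *Any model on a countable sample space.* Here $\mathcal D$ itself is tame. Take a finite set $B$ with $\mu(B^c)\le\gamma$. The restrictions of the distributions to $B$ form a bounded set in a finite-dimensional space.

(b) *Continuous parametric models.* Let $\mathcal A$ be $\sigma$-compact, and let $\alpha\mapsto f_i^\alpha$ be continuous in $L^1(\mu)$. Compact subsets of $\mathcal D$ are tame, with $B=\mathcal X$. For a metric space $\mathcal A$, continuity of $f_i^\alpha(x)$ in $\alpha$ for almost all $x$ suffices, by Scheffé's lemma.

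(c) *Any model of densities on $\mathbb R^d$ with finite total variation.* The densities with variation at most $M$ form a tame set. Take for $B$ a large ball, and use the compactness of the embedding $BV(B)\subset L^1(B)$. This covers all densities with finite Fisher information for location, because $\int|\nabla f|\,dx\le(\int|\nabla f|^2/f\,dx)^{1/2}$.

(d) *Any model of unimodal densities on $\mathbb R$.* The set of all unimodal densities is tame. Choose an interval $I$ with $\mu(I^c)\le\gamma/2$, and divide it into finitely many intervals $J$ of length at most $w=\gamma/6$. Assign each density to a $J$ containing the point of $I$ nearest to one of its modes.

Let $B$ be $I$ with the $w$-neighbourhood of $J$ removed, so that $\mu(B^c)\le\gamma$. On $B$, the densities assigned to $J$ are bounded by $1/w$ and monotone on each of at most two intervals. By Helly's selection theorem they are totally bounded in $L^1(B)$.

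### 5.2 Normal Means in a Hilbert Space

Let each observation be a sequence of independent normal variables with unit variances and mean vector $m_i^\alpha\in\ell^2$. Let $\mu$ be the law with zero mean. All powers of the densities are integrable, so Corollary 2 applies. Assume that

$$d_\alpha=\min_{i\ne k}\|m_i^\alpha-m_k^\alpha\|>0 .$$

One has $H_s(f_i^\alpha,f_k^\beta)=-s(1-s)\|m_i^\alpha-m_k^\beta\|^2/2$ and $\rho_\alpha=-d_\alpha^2/8$. Since $\min_s[d_\alpha^2/(1-s)+d_\beta^2/s]=(d_\alpha+d_\beta)^2$, formula (8) becomes

$$\xi^*=\inf_{\alpha,\beta}\min_{i\ne k}\left(\frac{2\|m_i^\alpha-m_k^\beta\|}{d_\alpha+d_\beta}\right)^2 .$$

An adaptive rule exists exactly when $\xi^*=1$. This extends condition (24) of Rukhin (2000) to infinite dimension and to any nuisance set.

### 5.3 Location with Unknown Symmetric Noise

Let the observations have Lebesgue density $f(x+1)$ or $f(x-1)$. The nuisance parameter $f$ ranges over all positive symmetric unimodal densities. We show that

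$$\xi^*\ge1/7 .$$

Thus a single rule attains at least one seventh of the optimal exponent for every such noise distribution. By contrast, Compton and Valiant (2025) show that in this class no location estimator comes close to the two-point testing rate uniformly at finite sample sizes.

Put $A_f(\Delta)=\int\sqrt{f(x)f(x-\Delta)}\,dx$. Since $\sqrt f$ is a mixture of indicators of centred intervals, $A_f$ is non-increasing on $[0,\infty)$. By symmetry and convexity of $H_s$, the optimal exponent is $r_f=-\log A_f(2)$. Also

$$2\int_1^\infty f(x)\,dx=\int f(x+1)\wedge f(x-1)\,dx\le e^{-r_f}. \tag{10}$$

By 5.1(d) and Theorem 2, it is enough to check (4) for the densities $f(\cdot+1)$ and $h(\cdot-1)$ with exponents $r_f/7$ and $r_h/7$. After a reflection we may assume that $r_f\ge r_h$.

Suppose first that $r_f\le\log6$. The reflection $x\mapsto2-x$ fixes $h(x-1)$ and sends $f(x+1)$ to $f(x-3)$. The Cauchy–Schwarz inequality therefore gives

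$$e^{H_{1/2}}=\int\frac{\sqrt{f(x+1)}+\sqrt{f(x-3)}}2\sqrt{h(x-1)}\,dx\le\sqrt{\frac{1+A_f(4)}2}\le\sqrt{\frac{1+e^{-r_f}}2}.$$

The function $-\frac12\log\frac{1+e^{-r}}2$ is concave, vanishes at $0$, and exceeds $r/7$ at $r=\log6$. Hence $H_{1/2}\le-r_f/7\le-(r_f+r_h)/14$, as required.

Suppose next that $r_f>\log6$. Decide for the first density when fewer than $2n/5$ observations are positive. Let $\operatorname{kl}$ denote the Kullback–Leibler number of two Bernoulli laws. By (10) and the Chernoff bound for binomial tails, the two error exponents are at least $\operatorname{kl}(2/5,e^{-r_f}/2)$ and $\operatorname{kl}(3/5,e^{-r_h}/2)$. One has

$$\operatorname{kl}(q,e^{-r}/2)\ge qr-(1-q)\log(2-e^{-r}).$$

The first exponent is thus at least $\frac25r_f-\frac35\log2\ge r_f/7$. Since $2-e^{-r}\le e^r$, the second is at least $r_h/5$. Lemma 1 now gives (4). The constant $1/7$ is not claimed to be sharp.

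Without unimodality no positive fraction is attainable, even for smooth noise with finite Fisher information. Let $f_\sigma^\pm(x)$ be proportional to
$$\big(1\pm\tfrac12\cos(\pi x/2)\big)e^{-x^2/(2\sigma^2)}.$$
As $\sigma\to\infty$, the $L^1$-distance between $f_\sigma^+(\cdot+1)$ and $f_\sigma^-(\cdot-1)$ tends to $0$. For this pair, therefore, $H_s\to0$ uniformly in $s$. On the other hand, $A_{f_\sigma^\pm}(2)$ tends to the mean of $(1-\frac14\cos^2)^{1/2}$ over a period, which is less than $1$. Formula (8) gives $\xi^*=0$.

## Bibliography

[1] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** (1983), 181-237.

[2] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** (1952), 493-507.

[3] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

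[4] R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

[5] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.* **22** (1994), 106-117.

[6] A. Dembo and O. Zeitouni. Large Deviations Techniques and Applications, 2nd ed. Springer, New York, 1998.

[7] M. Ermakov. On consistent hypothesis testing. arXiv:1403.6296v6, 2015.

[8] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory* **60** (2014), 3797-3820.

[9] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA* **39** (1953), 42-47.

[10] M. Feder and N. Merhav. Universal composite hypothesis testing: a competitive minimax approach. *IEEE Trans. Inform. Theory* **48** (2002), 1504-1517.

[11] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36** (1965), 369-401.

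[12] C. Kraft. Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* **2** (1955), 125-141.

[13] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** (1973), 38-53.

[14] L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31** (1960), 140-150.

[15] E. Levitan and N. Merhav. A competitive Neyman–Pearson approach to universal hypothesis testing with applications. *IEEE Trans. Inform. Theory* **48** (2002), 2215-2229.

[16] X. Li, J. Liu and Z. Ying. Chernoff index for Cox test of separate parametric families. *Ann. Statist.* **46** (2018); arXiv:1606.08248.

[17] F. Liese and K. J. Miescke. Exponential rates for the error probabilities in selection procedures. *Kybernetika* **35** (1999), 309-332.

[18] M. Mosonyi, Z. Szilágyi and M. Weiner. On the error exponents of binary state discrimination with composite hypotheses. *IEEE Trans. Inform. Theory* **68** (2022); arXiv:2011.04645.

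[19] A. Ramdas. A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752, 2026.

[20] A. L. Rukhin. Adaptive procedures in multiple decision problems and hypothesis testing. *Ann. Statist.* **10** (1982), 1148-1162.

[21] A. L. Rukhin. Adaptive classification procedures. *J. Amer. Statist. Assoc.* **79** (1984), 415-422.

[22] A. L. Rukhin. Making multiple decisions adaptively. *Pliska Stud. Math. Bulgar.* **13** (2000), 91-115.

[23] G. Tusnády. On asymptotically optimal tests. *Ann. Statist.* **5** (1977), 385-393.
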